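\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{prob}[theorem]{Problem}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathcal{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\wrt}{\mathsf{write}}
\newcommand{\veto}{\mathsf{veto}}
\newcommand{\clm}{\mathsf{claim}}

\begin{document}
\title{The Trade-off between Memory and Bandwidth in Coordination Control of Two Discrete-Event Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  In coordination control, a global specification is enforced by local supervisors that share only the events of a coordinator. This paper studies how large these supervisors must be, and how much smaller they become if they exchange $b$ bits at every coordinator event. We consider two subsystems, deterministic supervisors, and a prefix-closed, controllable, conditionally decomposable specification with $n$ states. For $b=\lfloor\beta\log_2 n\rfloor$, the worst-case memory of a local supervisor is proven to be $n^{1-o(1)}$ bits if $0\le\beta\le 1$, and $n^{2-\beta+o(1)}$ bits if $1\le\beta\le 2$. Thus, the first $\log_2 n$ bits do not change the exponent, while $2\lceil\log_2 n\rceil$ bits reduce each supervisor to $n$ states. The lower bound uses up to $n$ events, and it holds under conditional controllability, the observer property, and output control consistency. For $b=0$, four events are enough to force $2^{n-3}$ states, which is optimal up to a factor of eight.
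\end{abstract}

\section{Introduction}
  This paper is concerned with the size of supervisors in the coordination control of discrete-event systems. In the theory of Ramadge and Wonham~\cite{RW89}, a controllable specification with an $n$-state generator is achieved by a supervisor with $n$ states, namely by that generator. Such a supervisor has to see the whole plant. For a plant composed of subsystems, one prefers local supervisors, each of which sees one subsystem and little else.

  The coordination scheme of Komenda, Masopust, and van Schuppen~\cite{KMS10}, which builds on~\cite{KvS08}, provides such supervisors. A set of coordinator events is visible to both subsystems, and the supervisors are obtained from projections of the specification. It is proven in~\cite{KMS10} that a conditionally decomposable specification is achieved in this scheme if and only if it is conditionally controllable. Further conditions, mainly the observer property and output control consistency, make the scheme as permissive as monolithic control. The assumptions were later weakened in~\cite{KMS15,KMSrelaxed}.

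  Two aspects of~\cite{KMS10} motivate our work. The scheme is meant to avoid the size of a monolithic solution, and the coordinator is viewed there as a channel between the subsystems. That channel carries only the names of the coordinator events. We ask whether a better construction always gives small local supervisors and, if not, how much more the channel has to carry.

  We answer both questions for two subsystems, deterministic supervisors, and prefix-closed specifications that are controllable and conditionally decomposable. The supervisors may exchange $b$ bits, interactively, whenever a coordinator event occurs, and at no other time. Let $\mu(n,b)$ be the number of bits of memory that a local supervisor needs in the worst case over specifications with $n$ states. We prove that, for every fixed $\beta\ge 0$,
  \begin{equation}\label{eq:main}
    \lim_{n\to\infty}\frac{\log\mu(n,\lfloor\beta\log n\rfloor)}{\log n}=
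    \begin{cases}
      1       & \text{if } 0\le\beta\le 1,\\
      2-\beta & \text{if } 1\le\beta\le 2,\\
      0       & \text{if } \beta\ge 2.
    \end{cases}
  \end{equation}
  All logarithms are binary, and the number of states is $2^{\mu}$. Up to a factor $n^{o(1)}$, the first $\log n$ bits therefore save no memory, and each of the next $\log n$ bits halves it. For every $\beta<2$, supervisors of polynomial size do not exist in general, whereas $2\lceil\log n\rceil$ bits give supervisors with $n$ states.

  The hard instances satisfy all the assumptions of the main theorems of~\cite{KMS10}. Their event sets grow with $n$, and have at most $n$ elements. For the original scheme, where $b=0$, we also give an example with four events that requires $2^{n-3}$ states. Hence the worst-case bound $2^n$ given by projections can be improved by a factor of at most eight.

  The closest earlier results are as follows. Projections can increase the number of states exponentially~\cite{JM12}, and a polynomial test of conditional decomposability was designed to avoid computing them~\cite{KMS12}. A lower bound for projections does not, however, exclude other supervisors. At the opposite extreme, the processes of Zielonka's asynchronous automata~\cite{Zie87} share their entire states at every common event. On acyclic architectures, $O(n^2)$ states per process then suffice~\cite{KM13}, and this was recently extended to tree-like architectures~\cite{LMP26}. The lower bound of~\cite{GGMW10} for asynchronous automata concerns the growth in the number of processes. Communication between supervisors is studied in~\cite{BL00,RLL03}, with the aim of supplying information that a supervisor lacks. In our setting no information is lacking, and communication serves only to save memory. Trade-offs between communication and space for specific functions appear in~\cite{BTY94}. To our knowledge, the range between no exchange and unrestricted exchange has not been determined before.

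  The main external tool is a theorem of G\"o\"os~\cite{Goo15} on unambiguous formulas, strengthened in~\cite{BBGJK21}, which was proven for the clique versus independent set problem~\cite{Yan91}. We turn it into a two-party statement by composing the formula with a gadget, as is done in lifting theorems~\cite{RM99}. Sunflowers were used for lifting in~\cite{LMMPZ22}. The idea of indexing later inputs by an earlier outcome comes from round elimination~\cite{MNSW98}. The two-party statements that we need are proven below.

  Section~\ref{sec:prelim} recalls the coordination scheme, and Section~\ref{sec:concepts} introduces bandwidth and memory. Section~\ref{sec:upper} gives the upper bound. The lower bound and the example are in Section~\ref{sec:lower}, and Section~\ref{sec:conclusion} lists the remaining questions.

\section{Coordination control of modular discrete-event systems}\label{sec:prelim}
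  We use the notation of~\cite{KMS10}, and refer to its statements by their numbers in the arXiv version. A \emph{generator} $G$ is a deterministic finite automaton with a partial transition function, and $L(G)$ is the set of words on which its run is defined. The empty word is $\eps$.

  The subsystems $G_1$, $G_2$ and the coordinator $G_k$ are generators over event sets $E_1$, $E_2$, $E_k$ with $E_1\cap E_2\subseteq E_k$. Let $E=E_1\cup E_2\cup E_k$ and $E_{i+k}=E_i\cup E_k$. The events of $A_i=E_i\setminus E_k$ are \emph{private} to subsystem $i$, for $i=1,2$. The natural projection $P_j$ erases all events outside $E_j$, and $P^{i+k}_j$ is its restriction to $E_{i+k}^*$. The synchronous product of languages, denoted by $\|$, consists of the words whose projections to the respective event sets belong to the factors. We write $L_j=L(G_j)$ and $L=L_1\|L_2\|L_k$.

  The set $E$ is partitioned into controllable events $E_c$ and uncontrollable events $E_u$. A prefix-closed language $K\subseteq L$ is \emph{controllable} with respect to $L$ if $KE_u\cap L\subseteq K$. It is \emph{conditionally decomposable} if
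  \[
    K=P_{1+k}(K)\,\|\,P_{2+k}(K)\,.
  \]
  The additional factor $P_k(K)$ used in~\cite{KMS10} does not change this product. Every product of a language over $E_{1+k}$ and a language over $E_{2+k}$ is conditionally decomposable~\cite[Lemma~2]{KMS12}. The language $K$ is \emph{conditionally controllable} if $P_k(K)$ is controllable with respect to $L_k$ and, for $\{i,j\}=\{1,2\}$, the language $P_{i+k}(K)$ is controllable with respect to $L_i\|P_k(K)\|P^{j+k}_k(L_j\|P_k(K))$.

  Let $P$ be a projection and $L'$ a prefix-closed language. Then $P$ is an \emph{$L'$-observer} if, whenever $s\in L'$ and $P(s)t\in P(L')$, there is $t'$ with $st'\in L'$ and $P(t')=t$. It is \emph{output control consistent} (OCC) for $L'$ if, in the words of $L'$, every block of erased events that directly precedes a retained uncontrollable event consists of uncontrollable events.

\section{Concepts}\label{sec:concepts}
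  We take the closed-loop language as given and study the cost of achieving it.

  \begin{definition}\label{def:instance}
    An \emph{instance of size $n$} consists of $G_1$, $G_2$, $G_k$, $E_u$, and a nonempty prefix-closed language $K\subseteq L$ that is conditionally decomposable, is controllable with respect to $L$, and has a generator with at most $n$ states. The instance is \emph{standard} if, in addition,
    \begin{enumerate}
      \item[(i)] $K$ is conditionally controllable,
      \item[(ii)] $P^{i+k}_k$ is an observer and OCC for $(P^{i+k}_i)^{-1}(L_i)$, for $i=1,2$, and
      \item[(iii)] $L_k\subseteq P_k(L)$, and $P_{i+k}$ is OCC for $P_{i+k}^{-1}(L_i\|L_k)$, for $i=1,2$.
    \end{enumerate}
  \end{definition}

  Conditions (i), (ii), and (iii) are those of Theorems~11, 22, and~27 of~\cite{KMS10}, respectively. Our upper bound holds for all instances, and our lower bounds use only standard ones. A conditionally decomposable and conditionally controllable language is controllable~\cite[Proposition~1]{KMS15}, so the upper bound covers every regular specification achievable in the scheme of~\cite{KMS10}.

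  \begin{definition}\label{def:controller}
    A \emph{controller of bandwidth $b$} consists of deterministic machines $S_1$, $S_2$, $S_k$ with state sets $X_1$, $X_2$, $X_k$ and fixed initial states, where $X_1$ and $X_2$ are finite. In the states $(x_1,x_2,x_k)$, it behaves as follows.
    \begin{enumerate}
      \item If a private event $a\in A_i$ occurs, only $S_i$ moves. Its new state is a function of $(x_i,x_k,a)$.
      \item If an event $a\in E_k$ occurs, $S_1$ and $S_2$ produce a \emph{transcript} $\pi\in\{0,1\}^b$, one bit at a time. The sender of a bit is a function of $x_k$, $a$, and the preceding bits. The value of the bit is a function of the same data and the state of the sender. Afterwards, the new state of $S_k$ is a function of $(x_k,a,\pi)$, and that of $S_i$ is a function of $(x_i,x_k,a,\pi)$, for $i=1,2$.
      \item A controllable event $a$ is enabled if it is permitted by every $S_i$, $i=1,2$, with $a\in E_{i+k}$. This permission is a function of $(x_i,x_k,a)$. Uncontrollable events are always enabled.
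    \end{enumerate}
    The controller \emph{achieves} $K$ if $K$ is the set of those words of $L$ in which every event is enabled when it occurs. Its \emph{memory} is $\log\max\{|X_1|,|X_2|\}$.
  \end{definition}

  The supervisors of~\cite{KMS10} form a controller of bandwidth zero, in which the supervised coordinator plays the role of $S_k$. Note that the states of $S_k$ are not counted. In the lower bounds, $S_k$ may thus record all coordinator events and all transcripts at no cost. In the upper bound, it has at most two states.

\section{Control synthesis with bounded bandwidth}\label{sec:upper}
  \begin{prob}\label{prob:main}
    Determine the least number $\mu(n,b)$ such that, for every instance of size $n$, the specification is achieved by a controller of bandwidth $b$ and memory at most $\mu(n,b)$.
  \end{prob}

\subsection{Auxiliary results}
  Fix an instance of size $n$. For a word $s$, let $K/s=\{t\mid st\in K\}$. The minimal generator of $K$ has the state set $Q=\{K/s\mid s\in K\}$, and $|Q|\le n$. For $Y\subseteq Q$ and a language $W$, let $Y\cdot W$ be the set of states reached from $Y$ by words of $W$. For $s\in K$ and $i=1,2$, let
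  \[
    Q_i(s)=\{K/s' \mid s'\in K,\ P_{i+k}(s')=P_{i+k}(s)\}\,.
  \]

  \begin{lem}\label{lem:estimates}
    Let $s\in K$, and let $K/s\in \widehat Y_i\subseteq Q_i(s)$, for $i=1,2$.
    \begin{enumerate}
      \item[(a)] If $P_{i+k}(s')=P_{i+k}(s)$ for both $i=1,2$, then $K/s'=K/s$.
      \item[(b)] The state $K/s$ is the greatest element of $\widehat Y_1\cap\widehat Y_2$ with respect to inclusion.
      \item[(c)] For $a\in E$, we have $sa\in K$ if and only if $\widehat Y_i\cdot a\ne\emptyset$ for every $i$ with $a\in E_{i+k}$.
    \end{enumerate}
  \end{lem}
  \begin{proof}
    By conditional decomposability, membership in $K$ depends only on the two projections of a word. This gives (a).

    To prove (b), let $t$ belong to a language of $\widehat Y_1\cap\widehat Y_2$. For each $i$ there is a word $s_i$ with $P_{i+k}(s_i)=P_{i+k}(s)$ and $s_it\in K$. Hence $P_{i+k}(st)\in P_{i+k}(K)$ for both $i$, and $t\in K/s$.

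    In (c), necessity follows from $K/s\in\widehat Y_i$. For sufficiency, we check that $P_{i+k}(sa)\in P_{i+k}(K)$ for both $i$. If $a\notin E_{i+k}$, this holds because $s\in K$. Otherwise, it follows from $\widehat Y_i\cdot a\neq\emptyset$ and $\widehat Y_i\subseteq Q_i(s)$.
  \end{proof}

\subsection{Construction of the supervisors}
  For two processes, the construction of~\cite{KM13} lets both learn the exact state at every common event. With fewer bits, we let only one supervisor learn it, and the two take turns.

  \begin{theorem}\label{thm:upper}
    Let $n\ge 2$ and $b\ge 0$. For every instance of size $n$, the specification is achieved by a controller of bandwidth $b$ with $|X_k|\le 2$ and memory at most
    \[
      \min\bigl\{\,n,\ \lceil 2n^2/2^b\rceil\log n\,\bigr\}\,.
    \]
    If $b\ge 2\lceil\log n\rceil$, then $n$ states suffice for each of $S_1$ and $S_2$.
  \end{theorem}
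  \begin{proof}
    Write $s\in K$ as $s=s_0t$, where $t$ is the longest suffix without coordinator events, and let $t_i$ be the projection of $t$ to $A_i$. After $s$, the state of $S_i$ will be a set $Y_i\subseteq Q$ such that
    \begin{equation}\label{eq:inv}
      K/(s_0t_i)\in Y_i\subseteq Q_i(s)\,.
    \end{equation}
    Initially, $Y_i=\{K\}$. Put $\widehat Y_i=Y_i\cdot A_{3-i}^*$. The word $s_0t_it_{3-i}$ has the same two projections as $s$, and $P_{i+k}$ erases $A_{3-i}$. Therefore, (\ref{eq:inv}) and Lemma~\ref{lem:estimates}(a) give $K/s\in\widehat Y_i\subseteq Q_i(s)$.

    Let $S_i$ permit $a$ if $\widehat Y_i\cdot a\ne\emptyset$. By Lemma~\ref{lem:estimates}(c), a controllable event $a$ is enabled after $s$ if and only if $sa\in K$. Since $K\subseteq L$ is controllable, the controller achieves $K$. It remains to maintain (\ref{eq:inv}) when an event $a$ with $sa\in K$ occurs. All other transitions can be defined arbitrarily.

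    If $a\in A_i$, then $S_i$ replaces $Y_i$ by $Y_i\cdot a$, which preserves (\ref{eq:inv}) for both supervisors. If $a\in E_k$, then (\ref{eq:inv}) is preserved whenever, for $i=1,2$, the new set is a subset of $\widehat Y_i\cdot a$ containing $K/(sa)$. Taking the whole of $\widehat Y_i\cdot a$ requires no communication and gives memory at most $n$. If $b<\lceil\log n\rceil$, then $2^b<n$, and this is the required bound.

    Now let $b=\lceil\log n\rceil+c$ with $c\ge 0$. Partition $Q$ into at most $2^c$ blocks of size at most $w=\lceil n/2^c\rceil$. One supervisor is the \emph{leader}, and its set is a singleton. The set of the other has at most $w$ elements. The machine $S_k$ records which is the leader, initially $S_1$. When $a\in E_k$ occurs, the leader $S_i$ and the other supervisor $S_j$ proceed as follows.
    \begin{enumerate}
      \item $S_i$ sends the element of $Y_i$, using $\lceil\log n\rceil$ bits.
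      \item $S_j$ now knows $\widehat Y_1\cap\widehat Y_2$, and finds $K/s$ by Lemma~\ref{lem:estimates}(b). Its new set is $\{K/(sa)\}$. Using $c$ bits, it names the block $B$ containing $K/(sa)$.
      \item The new set of $S_i$ is $(\widehat Y_i\cdot a)\cap B$, and $S_j$ becomes the leader.
    \end{enumerate}
    Private events do not increase the sizes of the sets, because the generator is deterministic. There are at most $n^w$ nonempty subsets of $Q$ with at most $w$ elements, and $w\le\lceil 2n^2/2^b\rceil$. The better of the two constructions gives the bound. Finally, $w=1$ if $b\ge 2\lceil\log n\rceil$.
  \end{proof}

\section{Lower bounds on the memory of supervisors}\label{sec:lower}
  In Theorem~\ref{thm:upper}, the first $\lceil\log n\rceil$ bits are spent before any memory is saved. This section shows that the loss cannot be avoided.

  The idea is as follows. In each round, both subsystems privately choose one of $N$ values. The specification retains only one of the two values, so $N$ can be almost as large as $n$. Finding out which value is retained costs almost $\log N$ bits from one side, and the retained value may then be that of the other side. A supervisor with memory $M$ must learn that value up to $M$ candidates, which costs another $\log(N/M)$ bits. If the bandwidth is smaller than the sum, the deficit is carried over to the next round. After a bounded number of rounds, an entire transcript is used up by the preceding round.

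\subsection{Auxiliary results and definitions}
  All our hard instances have the following form.

  \begin{lem}\label{lem:template}
    Let $E_c\subseteq E_k$ and $L_j=E_j^*$, for $j=1,2,k$. For each $e\in E_c$, let $W(e)=W_1(e)\|W_2(e)$, where $W_i(e)$ is a regular language over $E_{i+k}$ whose words contain no controllable event. Then
    \[
      K=E_u^*\ \cup\ \bigcup_{e\in E_c}W(e)\,e\,E_u^*
    \]
    defines a standard instance. If a controller achieves $K$, and $s,s'\in E_u^*$ lead it to the same triple of states, then $s\in W(e)$ if and only if $s'\in W(e)$.
  \end{lem}
  \begin{proof}
    The language $K$ is prefix-closed. Define $K_i$ by the same formula, with $E_u\cap E_{i+k}$ and $W_i(e)$ in place of $E_u$ and $W(e)$. As both projections retain all controllable events, $K=K_1\|K_2$. The language $K$ and its projections are closed under appending uncontrollable events of their event sets. Hence $K$ is controllable and conditionally controllable.

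    A projection is always an observer for the language of all words. The OCC conditions hold because only uncontrollable events are erased, and $L_k=E_k^*=P_k(L)$. The last statement holds because $e$ has to be enabled after $s\in E_u^*$ exactly when $s\in W(e)$.
  \end{proof}

  We use two known theorems. A formula in disjunctive normal form (DNF) is \emph{unambiguous} if no assignment satisfies two of its terms. The \emph{width} of a DNF or CNF is the largest number of literals in a term or clause.

  \begin{theorem}[G\"o\"os~\cite{Goo15}; see also {\cite[Theorem~1]{BBGJK21}}]\label{thm:goos}
    For every integer $C\ge 1$, there are $u\ge 1$ and a Boolean function that has an unambiguous DNF of width at most $u$, but no CNF of width at most $Cu$.
  \end{theorem}

  Such a function has a falsifying assignment in which no $Cu$ or fewer coordinates force the value $0$. Otherwise, one clause for each falsifying assignment would give a CNF of width at most $Cu$. After negating some variables, this assignment is all-zero. Let $I$ be the set of variables and $\Theta$ the set of terms. For $\theta\in\Theta$, let $I_\theta^+$ and $I_\theta^-$ be the disjoint sets of its positive and negative variables. Then:
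  \begin{enumerate}
    \item[(D1)] $|I_\theta^+\cup I_\theta^-|\le u$ and $I_\theta^+\neq\emptyset$, for every $\theta\in\Theta$;
    \item[(D2)] no assignment satisfies two terms;
    \item[(D3)] for every $J\subseteq I$ with $|J|\le Cu$, there is $\theta\in\Theta$ with $I_\theta^+\cap J=\emptyset$.
  \end{enumerate}

  \begin{theorem}[Erd\H{o}s and Rado~\cite{ER60}]\label{thm:sunflower}
    Every family of more than $m!\,(r-1)^m$ sets of size $m$ contains $r$ sets whose pairwise intersections are all equal.
  \end{theorem}

  A \emph{rectangle} in $V\times V$ is a set of the form $U_1\times U_2$. The next lemma provides a small family of disjoint rectangles with the following feature. Outside a small exceptional set, it remains undecided which of them contains a pair until one component has been disclosed almost completely.

  \begin{lem}\label{lem:cells}
    For every $0<\delta<1$, there is an integer $d\ge1$ such that the following holds for $N=q^d$, where $q$ is any sufficiently large power of two. There are
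    \begin{itemize}
      \item a set $V$ with $N$ elements,
      \item a set $Z\subseteq V\times V$ with $|Z|\le N^2/128$, and
      \item a family $\R$ of at most $N^\delta$ pairwise disjoint rectangles in $V\times V$, called \emph{cells}, each having \emph{type} $1$ or $2$,
    \end{itemize}
    with the two properties below. Call a rectangle $U_1\times U_2$ \emph{open} if $|U_1|,|U_2|\ge N^\delta$ and at most a fraction $1/16$ of its pairs belong to $Z$. For every open rectangle $U_1\times U_2$:
    \begin{enumerate}
      \item[(a)] For each $\tau\in\{1,2\}$, some cell of type $\tau$ contains at least $N^{-\delta}|U_1||U_2|$ of its pairs.
      \item[(b)] If sets $B_i(v)$ of at most $4\log N$ cells are given for $i=1,2$ and $v\in U_i$, then some $(x,y)\in U_1\times U_2$ lies in a cell that is not in $B_1(x)\cup B_2(y)$.
    \end{enumerate}
  \end{lem}
  \begin{proof}
    Let $\lambda=\lceil 3/\delta\rceil$, and take $u$, $I$, $\Theta$ satisfying (D1)--(D3) for $C=2\lambda$. Put
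    \[
      d=\lambda u,\qquad m=|I|,\qquad p=\frac{1}{512m},\qquad \kappa=p^m .
    \]
    These numbers depend only on $\delta$. Note that $m>2d$, since otherwise (D3) for $J=I$ would contradict (D1). Regard $I$ as a subset of the field $\F_q$, and let $V$ be the set of polynomials over $\F_q$ of degree less than $d$. Two distinct elements of $V$ agree at fewer than $d$ points. Let $\ell=(\log N)^2$.

    \smallskip\noindent
    1) \emph{The set $Z$.} For $\xi\in I$, choose a function $g_\xi:\F_q\times\F_q\to\{0,1,2\}$ at random. All values of all these functions are independent, and equal $1$, $2$, $0$ with probabilities $p$, $p$, $1-2p$. For $x,y\in V$, write $z_\xi(x,y)=g_\xi(x(\xi),y(\xi))$, and let
    \[
      Z=\{(x,y)\mid z_\xi(x,y)\neq 0\text{ for some }\xi\in I\}\,.
    \]
    The expected size of $Z$ is at most $2pmN^2=N^2/256$. Hence $|Z|\le N^2/128$ with probability at least $1/2$. We also require the following property.
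    \begin{enumerate}
      \item[($*$)] Let $F_1,F_2\subseteq V$ have $\ell$ elements each. Let $I'\subseteq I$ be such that evaluation at each $\xi\in I'$ is injective on $F_1$ and on $F_2$, and let $\zeta\in\{0,1,2\}^{I'}$. Then at least $\kappa\ell^2/2$ pairs $(x,y)\in F_1\times F_2$ satisfy $z_\xi(x,y)=\zeta_\xi$ for all $\xi\in I'$.
    \end{enumerate}
    For fixed $F_1,F_2,I',\zeta$, different pairs use different arguments of each $g_\xi$, $\xi\in I'$. The $\ell^2$ events are thus independent, and each has probability at least $\kappa$. By the Chernoff bound, the conclusion fails with probability at most $\exp(-\kappa\ell^2/8)$. There are at most $N^{2\ell}4^m$ choices of $F_1,F_2,I',\zeta$, and
    \[
      N^{2\ell}4^m\exp(-\kappa\ell^2/8)=2^{2(\log N)^3+2m}\exp\bigl(-\kappa(\log N)^4/8\bigr)
    \]
    tends to zero. We can therefore fix functions for which both ($*$) and the bound on $|Z|$ hold.

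    \smallskip\noindent
    2) \emph{The cells.} Let $\theta\in\Theta$ and $\tau\in\{1,2\}$. Let $\varphi,\psi:I_\theta^+\cup I_\theta^-\to\F_q$ be such that $g_\xi(\varphi(\xi),\psi(\xi))$ equals $\tau$ for $\xi\in I_\theta^+$ and $0$ for $\xi\in I_\theta^-$. Then
    \[
      \{x\in V\mid x\text{ extends }\varphi\}\times\{y\in V\mid y\text{ extends }\psi\}
    \]
    is a cell of type $\tau$. It is nonempty because $u\le d$. If $(x,y)$ lies in it, then $\theta$ is satisfied by the assignment that makes $\xi$ true exactly when $z_\xi(x,y)\ne0$. By (D2), the pair determines $\theta$, hence $\varphi$ and $\psi$, and by (D1) also $\tau$. The cells are thus pairwise disjoint. For large $q$,
    \begin{equation}\label{eq:count}
      |\R|\le|\Theta|\,q^{2u}\le\frac{\kappa}{64}\,q^{3u}\le\frac{\kappa}{64}\,N^\delta .
    \end{equation}

    \smallskip\noindent
    3) \emph{Blocks of an open rectangle.} Call $F\subseteq V$ a \emph{sunflower} if $|F|=2\ell$ and evaluation at each $\xi\in I$ is either constant or injective on $F$. Let $J(F)$ be the set of $\xi\in I$ at which it is constant. Then $|J(F)|<d$.

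    Apply Theorem~\ref{thm:sunflower} to the sets $\{(\xi,x(\xi))\mid\xi\in I\}$, which are distinct because $m>d$. It shows that every subset of $V$ with more than $m!\,(2\ell)^m$ elements contains a sunflower. For large $q$, this number is less than $N^\delta/2$. If $U_1\times U_2$ is open, we can thus remove disjoint sunflowers from each $U_i$ until at least half of it is covered.

    Call the products of these sunflowers \emph{blocks}. The blocks have equal sizes and cover at least a quarter of $U_1\times U_2$, so at most a quarter of the covered pairs belong to $Z$. Call a block \emph{good} if at most half of its pairs belong to $Z$. At least half of the blocks are good. Hence the good blocks cover at least $1/8$ of $U_1\times U_2$.

    \smallskip\noindent
    4) \emph{Cells in a good block.} We claim that, for each $\tau$, a good block $F_1\times F_2$ contains at least $\kappa\ell^2/2$ pairs that lie in pairwise different cells of type $\tau$.

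    At least $2\ell^2$ pairs of the block are outside $Z$. They have at least $\ell$ different first components and at least $\ell$ different second components. Let $F_1'$ consist of $\ell$ such first components, and $F_2'$ of $\ell$ such second components. Put $J=J(F_1)\cup J(F_2)$.

    Let $(x,y)\in F_1'\times F_2'$ and $\xi\in J(F_1)$. There is $x'\in F_1$ with $(x',y)\notin Z$, and $x'(\xi)=x(\xi)$. Thus $z_\xi(x,y)=0$. The same holds for $\xi\in J(F_2)$ by symmetry, and hence for all $\xi\in J$.

    Since $|J|<2d=Cu$, property (D3) gives a term $\theta$ with $I_\theta^+\cap J=\emptyset$. Apply ($*$) to $F_1'$, $F_2'$, and $I'=I\setminus J$, with $\zeta$ equal to $\tau$ on $I_\theta^+$ and to $0$ elsewhere. Each of the resulting pairs lies in a cell of type $\tau$ defined by $\theta$. These cells are pairwise different, because evaluation at a point of $I_\theta^+$ is injective on $F_1'$ and on $F_2'$. This proves the claim.

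    \smallskip\noindent
    5) \emph{The two properties.} By 3) and 4), at least a fraction $\kappa/64$ of $U_1\times U_2$ lies in cells of type $\tau$. Together with (\ref{eq:count}), this gives (a). For (b), consider the pairs given by 4) in one good block. As their cells are different, each $x\in F_1'$ excludes at most $4\log N$ of them, and so does each $y\in F_2'$. For large $q$ we have $8\ell\log N<\kappa\ell^2/2$, so some pair remains.
  \end{proof}

\subsection{Construction of the specification}
  Fix $0<\eta<1$, and put
  \[
    T=\lceil 2/\eta\rceil+1,\qquad \delta=\eta/(2T)\,.
  \]
  Take $N$, $V$, $Z$, and $\R$ from Lemma~\ref{lem:cells}. From now on, $N$ is assumed to be sufficiently large in terms of $\eta$. We write a cell as $\rho=\rho^1\times\rho^2$. A \emph{history} is a sequence of at most $T$ cells. The set $H$ of histories has at most $(T+1)N^{\eta/2}$ elements. With $h\in H$ and $v\in V$, the events are the following.
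  \begin{itemize}
    \item The set $A_i$ consists of the events $\wrt_i(h,v)$, for $|h|<T$, and $\veto_i(v)$.
    \item The set $E_k$ consists of the \emph{tick} $\#$ and the events $\clm(h,v)$, for $|h|\ge 1$.
  \end{itemize}
  Let $E_i=A_i\cup E_k$. Only the claims are controllable.

  A \emph{local word} of subsystem $i$ is a word $\alpha$ over $A_i\cup\{\#\}$. If it has $j$ ticks, they divide it into $j+1$ \emph{segments}. For a history $h$, consider the first event of the form $\wrt_i(h,v)$ in segment number $|h|+1$, and define $\val(\alpha,h)=v$. If there is no such event, the value is undefined. We say that $\alpha$ \emph{follows} a history $\rho_1\cdots\rho_l$, where $l\le j$, if
  \[
    \val(\alpha,\rho_1\cdots\rho_{t-1})\text{ is defined and belongs to }\rho_t^i,\quad\text{for }t=1,\dots,l\,.
  \]
  For $e=\clm(h\rho,v)$, where $\rho$ is a cell, let $W_i(e)$ be the set of local words $\alpha$ of subsystem $i$ such that
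  \begin{enumerate}
    \item[(W1)] $\alpha$ has exactly $|h\rho|$ ticks and follows $h\rho$,
    \item[(W2)] if $\rho$ has type $i$, then $\val(\alpha,h)=v$, and
    \item[(W3)] the last segment of $\alpha$ contains only events $\veto_i(v')$ with $v'\neq v$.
  \end{enumerate}
  Lemma~\ref{lem:template} now gives a standard instance. Denote its specification by $K_N$.

  \begin{lem}\label{lem:size}
    The instance has at most $N^{1+\eta}$ events, and $K_N$ has a generator with at most $N^{1+\eta}$ states.
  \end{lem}
  \begin{proof}
    There are at most $3|H|N+2N+1\le N^{1+\eta}$ events. We count the languages $K_N/s$ for $s\in K_N$. If $s$ contains a claim, then $K_N/s=E_u^*$. So let $s\in E_u^*$ have $j$ ticks, and let $\alpha_i=P_{i+k}(s)$. Since the cells are disjoint, induction on the length shows that at most one history $h$ of length $j$ is followed by both $\alpha_1$ and $\alpha_2$. If there is none, then (W1) excludes all future claims, and $K_N/s=E_u^*$.

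    Otherwise, let $x=\val(\alpha_1,h)$ and $y=\val(\alpha_2,h)$. Consider a continuation $t\in E_u^*$. If $t$ has no tick, then a claim may follow $st$ if and only if it has the form $\clm(h,v)$, it may follow $s$, and $t$ consists of vetoes of values other than $v$. By (W2), at most one claim may follow $s$. By (W3), none may if $x$ or $y$ is defined. If $t$ has a tick, then conditions (W1)--(W3) for $st$ depend on $s$ only through $h$, $x$, and $y$. There are three cases.
    \begin{enumerate}
      \item Neither $x$ nor $y$ is defined. Then $K_N/s$ is determined by $h$ and by the claim that may follow $s$, if any. This gives at most $|H|(N+1)$ languages.
      \item Exactly one of them is defined. This gives at most $2|H|N$ languages.
      \item Both are defined. If $(x,y)$ lies in no cell, then $K_N/s=E_u^*$. Suppose it lies in $\rho$. Condition (W1) uses $x$ and $y$ only to require that the next cell of the claimed history is $\rho$. Condition (W2) uses only $x$ if $\rho$ has type $1$, and only $y$ if it has type $2$. So $K_N/s$ is determined by $h\rho$ and one element of $V$, which gives at most $|H|N$ languages.
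    \end{enumerate}
    The total is at most $|H|(4N+1)+1\le N^{1+\eta}$.
  \end{proof}

\subsection{Memory of supervisors with bounded bandwidth}
  Fix a controller of bandwidth $b$ and memory $M$ that achieves $K_N$. The \emph{record} of a word of $E_u^*$ with $j$ ticks is the concatenation of its $j$ transcripts.

  Let $\alpha$ be a local word of subsystem $i$ with $j$ ticks, and let $\pi$ be a string of at most $jb$ bits, regarded as the beginning of a record. The string $\pi$ alone determines the corresponding states of $S_k$, and thus the sender of each of its bits and of the next bit. Together with $\alpha$, it also determines the state of $S_i$ when each of these bits is sent. We say that $\alpha$ \emph{agrees} with $\pi$ if every bit of $\pi$ whose sender is $S_i$ has the value that $S_i$ would send. The following facts are obtained from Definition~\ref{def:controller} by induction on the number of bits.
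  \begin{enumerate}
    \item[(A1)] Let $s\in E_u^*$ have $j$ ticks. Its record begins with $\pi$ if and only if $P_{1+k}(s)$ and $P_{2+k}(s)$ agree with $\pi$. The state of $S_k$ after $s$ is determined by $j$ and the record, and that of $S_i$ by $P_{i+k}(s)$ and the record.
    \item[(A2)] Let $\alpha$ agree with $\pi$, and let $|\pi|<jb$. If $S_i$ sends the next bit, then $\alpha$ agrees with exactly one of $\pi0$ and $\pi1$. Otherwise, it agrees with both.
    \item[(A3)] A local word $\alpha\alpha'$ agrees with $\pi$ if and only if $\alpha$ does.
  \end{enumerate}

  The next notion describes a moment at which $r$ bits of the $j$th transcript remain to be sent, but almost nothing has been disclosed about the values of round~$j$.

  \begin{definition}\label{def:position}
    Let $1\le j\le T$ and $0\le r\le b$. A \emph{position of level $j$ with reserve $r$} consists of a history $h$ of length $j-1$, a bit string $\pi$ of length $jb-r$, sets $V_1,V_2\subseteq V$ with at least $N/2$ elements each, and local words $\alpha_i(v)$ of subsystem $i$, for $i=1,2$ and $v\in V_i$. Each $\alpha_i(v)$ has $j$ ticks, ends with a tick, follows $h$, agrees with $\pi$, and satisfies $\val(\alpha_i(v),h)=v$.
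  \end{definition}

  The rectangle $V_1\times V_2$ of a position is open, because $|Z|\le N^2/128$. There is an \emph{initial position} of level $1$ with reserve $b$. In it, $h$ and $\pi$ are empty, $V_i=V$, and $\alpha_i(v)=\wrt_i(\eps,v)\,\#$.

  \begin{lem}\label{lem:veto}
    Consider a position with reserve $r$ and a bit string $\omega$ with $|\omega|\le r$. Let $U_1\times U_2\subseteq V_1\times V_2$ be an open rectangle such that $\alpha_i(v)$ agrees with $\pi\omega$, for $i=1,2$ and all $v\in U_i$. Then
    \[
      M\ \ge\ N^{-\delta}\,2^{|\omega|-r}\max\{|U_1|,|U_2|\}\,.
    \]
  \end{lem}
  \begin{proof}
    Assume that $|U_2|\ge|U_1|$; the other case is symmetric. By Lemma~\ref{lem:cells}(a), there are a cell $\rho$ of type $2$ and an element $x\in U_1$ such that $(x,y)\in\rho$ for at least $N^{-\delta}|U_2|$ elements $y\in U_2$. For each such $y$, choose a word $s_y$ with projections $\alpha_1(x)$ and $\alpha_2(y)$. By (A1), its record consists of $\pi\omega$ and $r-|\omega|$ further bits. Hence there is a set $U$ of at least $N^{-\delta}2^{|\omega|-r}|U_2|$ such elements $y$ for which the records are equal.

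    For $D\subseteq U$, let $t_D$ list the events $\veto_1(v)$, $v\in D$, in a fixed order. By (W1)--(W3), for every $y\in U$,
    \[
      s_yt_D\in W(\clm(h\rho,y))\quad\text{if and only if}\quad y\notin D\,.
    \]
    By (A1), the state of $S_1$ after $s_yt_D$ does not depend on $y$, and the states of $S_2$ and $S_k$ do not depend on $D$. Suppose that two different sets $D$ and $D'$ give the same state of $S_1$, and take $y$ in their symmetric difference. Then $s_yt_D$ and $s_yt_{D'}$ contradict Lemma~\ref{lem:template}. Thus $|X_1|\ge 2^{|U|}$, and $M\ge|U|$.
  \end{proof}

  Let $\Delta=\lceil\eta\log N\rceil$. We now show that a controller with small memory loses $\Delta$ bits of its reserve in every round.

  \begin{lem}\label{lem:step}
    Assume that $b\le 2\log N$ and
    \begin{equation}\label{eq:small}
      M<N^{2-2\delta}\,2^{-b-\Delta-3}\,.
    \end{equation}
    If there is a position of level $j<T$ with reserve $r$, then there is a position of level $j+1$ with reserve $\max\{0,r-\Delta\}$.
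  \end{lem}
  \begin{proof}
    A \emph{table} is a function $f:\R\to V$. For $v\in V_i$, define
    \[
      \alpha_i(v,f)=\alpha_i(v)\,\Bigl(\prod_{\rho\in\R}\wrt_i(h\rho,f(\rho))\Bigr)\,\#\,,
    \]
    where the product is taken in a fixed order. For a bit string $\omega$ with $|\omega|\le r+b$, let $\mathcal F_i(v,\omega)$ be the set of tables $f$ such that $\alpha_i(v,f)$ agrees with $\pi\omega$.

    \smallskip\noindent
    1) \emph{A tree of rectangles.} We define sets $V_i(\omega)$ by induction, starting with $V_i(\eps)=V_i$. Let $|\omega|<r+b$, and let $S_i$ be the sender of the bit after $\pi\omega$. By (A2), the set $\mathcal F_i(v,\omega)$ is the disjoint union of $\mathcal F_i(v,\omega0)$ and $\mathcal F_i(v,\omega1)$. Put $v\in V_i(\omega)$ into $V_i(\omega0)$ if the first part is at least as large as the second, and into $V_i(\omega1)$ otherwise. For the other subsystem the sets of tables do not change, and we put $V_{3-i}(\omega0)=V_{3-i}(\omega1)=V_{3-i}(\omega)$.

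    The rectangle $R(\omega)=V_1(\omega)\times V_2(\omega)$ is then the disjoint union of $R(\omega0)$ and $R(\omega1)$. Moreover,
    \begin{equation}\label{eq:tables}
      |\mathcal F_i(v,\omega)|\ge 2^{-|\omega|}N^{|\R|}\qquad\text{for all }v\in V_i(\omega)\,.
    \end{equation}
    In particular, these sets are nonempty. By (A3), if $|\omega|\le r$ and $v\in V_i(\omega)$, then $\alpha_i(v)$ agrees with $\pi\omega$.

    \smallskip\noindent
    2) \emph{A path in the tree.} Let
    \[
      \Phi(\omega)=|R(\omega)|-16\,|R(\omega)\cap Z|\,.
    \]
    Then $\Phi(\eps)\ge N^2/4-N^2/8=N^2/8$ and $\Phi(\omega)=\Phi(\omega0)+\Phi(\omega1)$. Put $l=b+\min\{r,\Delta\}$, so that $l\le r+b$. Starting from $\omega_0=\eps$, and always appending a bit that maximizes $\Phi$, we obtain strings $\omega_0,\dots,\omega_l$ such that
    \begin{equation}\label{eq:phi}
      |R(\omega_t)|\ge\Phi(\omega_t)\ge N^2\,2^{-t-3}>0\,,\qquad t=0,\dots,l\,.
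    \end{equation}
    In particular, less than a fraction $1/16$ of each $R(\omega_t)$ belongs to $Z$.

    \smallskip\noindent
    3) \emph{All rectangles on the path are open.} Suppose not, and let $t\ge1$ be the first index for which $R(\omega_t)$ is not open. One of its sides has fewer than $N^\delta$ elements. By (\ref{eq:phi}), the other has more than $N^{2-\delta}2^{-t-3}$.

    Let $t'=\min\{t-1,r\}$. The rectangle $R(\omega_{t'})$ is open and contains $R(\omega_t)$. As $t'\le r$, Lemma~\ref{lem:veto} applies to it and gives
    \[
      M\ge N^{2-2\delta}\,2^{-(t+r-t')-3}\,.
    \]
    However, $t+r-t'=\max\{r+1,t\}\le b+\Delta$, which contradicts (\ref{eq:small}).

    \smallskip\noindent
    4) \emph{The new position.} For $v\in V_i(\omega_l)$, let $B_i(v)$ be the set of cells $\rho$ such that $\{f(\rho)\mid f\in\mathcal F_i(v,\omega_l)\}$ has fewer than $N/2$ elements. Then
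    \[
      |\mathcal F_i(v,\omega_l)|\le 2^{-|B_i(v)|}N^{|\R|}\,,
    \]
    and (\ref{eq:tables}) gives $|B_i(v)|\le l\le 2b\le 4\log N$. Since $R(\omega_l)$ is open, Lemma~\ref{lem:cells}(b) gives a pair $(v_1,v_2)\in R(\omega_l)$ lying in a cell $\rho\notin B_1(v_1)\cup B_2(v_2)$. Define
    \[
      h'=h\rho\,,\qquad \pi'=\pi\omega_l\,,\qquad V_i'=\{f(\rho)\mid f\in\mathcal F_i(v_i,\omega_l)\}\,.
    \]
    Then $|V_i'|\ge N/2$. For $v\in V_i'$, choose $f\in\mathcal F_i(v_i,\omega_l)$ with $f(\rho)=v$, and let $\alpha_i'(v)=\alpha_i(v_i,f)$. This word has $j+1$ ticks, ends with a tick, agrees with $\pi'$, and satisfies $\val(\alpha_i'(v),h')=v$. It follows $h'$ because $v_i\in\rho^i$. Finally,
    \[
      |\pi'|=jb-r+l=(j+1)b-\max\{0,r-\Delta\}\,,
    \]
    so these data form the required position.
  \end{proof}

  We are ready to prove the main result.

  \begin{theorem}\label{thm:lower}
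    For every $0<\gamma<1$ and every sufficiently large $n$, there is a standard instance of size $n$ with at most $n$ events such that, for every $b\ge0$, every controller of bandwidth $b$ that achieves its specification has memory at least
    \[
      \max\bigl\{\,1,\ n^{-\gamma}\min\{n,\ n^2/2^b\}\,\bigr\}\,.
    \]
  \end{theorem}
  \begin{proof}
    Let $\eta=\gamma/4$, and take the largest $N$ provided by Lemma~\ref{lem:cells} with $N^{1+\eta}\le n$. Consecutive values of $N$ differ by the constant factor $2^d$, so $N\ge n^{1-\eta}$ for large $n$. By Lemmas~\ref{lem:template} and~\ref{lem:size}, the language $K_N$ defines a standard instance of size $n$ with at most $n$ events.

    Consider a controller of bandwidth $b$ and memory $M$ that achieves $K_N$. Lemma~\ref{lem:veto}, applied to the initial position, gives $M>0$. As $2^M$ is an integer, $M\ge1$. If $b>2\log N$, then $n^{-\gamma}n^2/2^b<n^{-2\eta}<1$, and there is nothing more to prove.

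    Let $b\le 2\log N$. If (\ref{eq:small}) holds, apply Lemma~\ref{lem:step} $T-1$ times, starting from the initial position. Since $(T-1)\Delta\ge 2\log N\ge b$, the resulting position has reserve zero. Lemma~\ref{lem:veto} with $\omega=\eps$ and $U_i=V_i$ then gives $M\ge N^{1-\delta}/2$. Whether or not (\ref{eq:small}) holds, we thus have
    \[
      M\ge\min\bigl\{N^{1-\delta}/2,\ N^{2-2\delta}2^{-b-\Delta-3}\bigr\}\,.
    \]
    As $\delta\le\eta/4$ and $2^\Delta\le 2N^\eta$, it follows for large $n$ that
    \[
      M\ge N^{-2\eta}\min\{N,\ N^2/2^b\}\ge n^{-4\eta}\min\{n,\ n^2/2^b\}\,,
    \]
    which is the required bound.
  \end{proof}

  \begin{cor}\label{cor:main}
    Equality (\ref{eq:main}) holds for every fixed $\beta\ge0$. It remains true if Problem~\ref{prob:main} is restricted to standard instances with at most $n$ events.
  \end{cor}
  \begin{proof}
    For $b=\lfloor\beta\log n\rfloor$, we have $n^{2-\beta}\le n^2/2^b\le 2n^{2-\beta}$. Apply Theorem~\ref{thm:upper}, and Theorem~\ref{thm:lower} with $\gamma$ arbitrarily small.
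  \end{proof}

  \begin{rem}
    The lower bound uses the rule for enabling events only through Lemma~\ref{lem:template}. It therefore holds when the decision is an arbitrary function of $(x_1,x_2,x_k)$. In particular, it applies to deterministic asynchronous automata with two processes whose joint transitions are computed by exchanging $b$ bits. For two processes, the construction of~\cite{KM13} can be carried out by exchanging two states of the specification, that is, $2\lceil\log n\rceil$ bits. By Theorem~\ref{thm:lower}, no construction of polynomial size can replace the constant $2$ by a smaller one.
  \end{rem}

\subsection{An example}
  For the original scheme, a variant of the familiar shift-register automaton gives a sharper bound. The example also shows that adding events to the coordinator need not remove the explosion until one supervisor sees the whole plant.

  \begin{theorem}\label{thm:example}
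    Let $n\ge4$, and let $E_i=D_i\cup\{c,e\}$, for $i=1,2$, where $D_1$, $D_2$, and $\{c,e\}$ are pairwise disjoint, finite, and nonempty. Let $L_i=E_i^*$ and $E_c=\{e\}$. There is a language $K$ with an $n$-state generator such that the following holds for every $E_k$ with $\{c,e\}\subseteq E_k\subseteq E_1\cup E_2$, and $L_k=E_k^*$. The instance is standard and, unless $E_{1+k}=E$ or $E_{2+k}=E$, every controller of bandwidth zero that achieves $K$ has $|X_1|\ge 2^{n-3}$.
  \end{theorem}
  \begin{proof}
    Let $m=n-3$. Let $W(e)$ consist of the words of $E_u^*$ in which
    \begin{enumerate}
      \item no event of $D_1$ has exactly $m-1$ occurrences of $c$ after it, and
      \item an event of $D_2$ occurs, and the first such event has exactly $m$ occurrences of $c$ after it.
    \end{enumerate}
    Condition $i$ depends only on the projection to $E_i$. Hence Lemma~\ref{lem:template} applies for every $E_k$, and always defines the same language $K$.

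    A generator for $K$ has the initial state $\iota$, the states $0,\dots,m$, and a state $\bot$. Events of $D_2$ lead from $\iota$ to $0$. The event $c$ leads from $j$ to $j+1$, for $0\le j<m$, and from $m$ to $\bot$. Events of $D_1$ lead from $1$ to $\bot$. All other transitions under uncontrollable events are self-loops. The event $e$ is defined only in $m$, and leads to $\bot$. This generator has $n$ states.

    If neither $E_{1+k}$ nor $E_{2+k}$ equals $E$, there are private events $a_1\in D_1\setminus E_k$ and $a_2\in D_2\setminus E_k$. For $z\in\{0,1\}^m$, let
    \[
      s(z)=c\,a_1^{z_1}\,c\,a_1^{z_2}\cdots c\,a_1^{z_m}\,.
    \]
    Suppose that $s(z)$ and $s(z')$ lead $S_1$ to the same state, where $z_t=0$ and $z'_t=1$. In both words, insert $a_2$ directly before the $t$th occurrence of $c$, and append $c^{t-1}$. The insertion is invisible to $S_1$ and $S_k$, and the two new words have the same projection to $E_{2+k}$. As the bandwidth is zero, they lead to the same triple of states. The first belongs to $W(e)$ and the second does not, contrary to Lemma~\ref{lem:template}. Hence $|X_1|\ge 2^m$.
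  \end{proof}

  For $|D_1|=|D_2|=1$, there are four events. Together with Theorem~\ref{thm:upper}, we obtain
  \[
    n-3\le\mu(n,0)\le n\qquad\text{for all }n\ge4\,.
  \]

\section{Conclusion}\label{sec:conclusion}
  We have determined, up to a factor $n^{o(1)}$ in the number of bits, the worst-case memory of deterministic local supervisors for two subsystems and a prefix-closed, controllable, conditionally decomposable specification. The conditions that make coordination control maximally permissive do not make its supervisors small. In the original scheme, the supervisors can be exponentially larger than the monolithic one, however they are constructed. The bandwidth required to guarantee polynomial size is $(2+o(1))\log n$ bits per coordinator event, and half of this amount leaves the exponent of the memory unchanged.

  Three questions remain open. First, the event set in Theorem~\ref{thm:lower} grows with $n$, and we do not know the trade-off for a fixed event set and positive bandwidth. Spelling out the events letter by letter does not preserve Lemma~\ref{lem:size}, because the generator must then remember two incomplete values at once. Second, the factor $n^{o(1)}$ is not determined. In particular, we do not know whether the memory is linear in $n$ for $0<\beta<1$. Third, the trade-off for three or more subsystems is still to be found.

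\end{document}
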